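# The hypothesis error of coefficient based regularization via projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $\ell^1$ regularization with a general kernel, Wu and Zhou bounded the hypothesis error in terms of the density of the sample. Their proof chooses an almost optimal kernel expansion, truncates it, moves its centers to the sample and passes to a limit. We replace these steps by one projection in $\mathbb R^m$ and one inequality for its residual. The constant is unchanged, the loss need not be convex, and a continuity assumption on its Lipschitz constants is no longer needed.

*Keywords:* Learning theory; Sample dependent hypothesis spaces; Hypothesis error; $\ell^1$ regularization; Projection

## 1. Introduction

Coefficient based regularization fits data by kernel functions centered at the data themselves. Let $(X,d)$ be a metric space, let $Y\subset\mathbb R$, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be a sample from a distribution $\rho$ on $X\times Y$. A loss $\ell:\mathbb R^2\to\mathbb R_+$ defines the risks

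$$\mathcal E(f)=\int \ell(y,f(x))\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m\ell(y_i,f(x_i)).$$

Let $K:X\times X\to\mathbb R$ be bounded and continuous. It need not be symmetric or positive semi-definite. Write $K_t=K(t,\cdot)$, $\kappa=\|K\|_\infty$ and $f_\alpha=\sum_{i=1}^m\alpha_iK_{x_i}$. For $\lambda>0$ we study the scheme

$$f_{\mathbf z}=f_{\alpha_{\mathbf z}},\qquad \alpha_{\mathbf z}\in\arg\min_{\alpha\in\mathbb R^m}\big\{\mathcal E_{\mathbf z}(f_\alpha)+\lambda\|\alpha\|_1\big\},\tag{1.1}$$

whose penalty is $\Omega(f_{\mathbf z})=\|\alpha_{\mathbf z}\|_1$.

The space searched in (1.1) varies with the sample. Wu and Zhou [1] analyze such schemes by comparing $f_{\mathbf z}$ with a function from a larger, fixed space, and call the cost of the comparison the *hypothesis error*. They first treat particular algorithms with Mercer kernels, which we do not discuss. Their main theorem for general kernels and losses is [1, Theorem 9].

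Learning rates for (1.1) with the least square loss were later obtained in [2–4], with local polynomial reproduction used in [4] to exploit smoothness of the kernel. Song and Zhang [5] remove the hypothesis error by duality, but only under a restrictive interpolation condition on $K$. Related questions arise when problems over measures or atomic norms are restricted to a grid. There one either sums a measure over the cells of a partition [6], or compares the maximum of a dual function on the grid with its maximum on the whole domain [7,8].

Our purpose is to give a simpler proof of [1, Theorem 9]. The empirical risk sees a function only through its $m$ values on the sample. We therefore fit these values by least squares, with a constraint on $\|\alpha\|_1$, and estimate the residual. The ingredients are classical. Testing a residual against a dictionary is the basic step in the analysis of greedy approximation [9,10], and the comparison of two maxima is the one used in [7,8]. What we contribute is their use in place of the construction in [1].

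Section 2 fixes the setting and Section 3 gives the proof, which uses no result from the references. Section 4 records a by-product for smooth kernels.

## 2. Error decomposition and the hypothesis error

We keep the setting of [1]. Let $\mathcal F_K$ consist of the functions $f=\sum_{j\ge1}\beta_jK_{t_j}$ with $t_j\in X$ and $\sum_j|\beta_j|<\infty$. The norm $\|f\|$ is the infimum of $\sum_j|\beta_j|$ over all such expansions of $f$. In particular, $\|f_\alpha\|\le\|\alpha\|_1$.

Let $f_\lambda$ minimize $\mathcal E(f)+\lambda\|f\|$ over $\mathcal F_K$ (Remark 1 covers the case where no minimizer exists). The hypothesis error is

$$\mathcal P(\mathbf z,\lambda)=\big(\mathcal E_{\mathbf z}(f_{\mathbf z})+\lambda\Omega(f_{\mathbf z})\big)-\big(\mathcal E_{\mathbf z}(f_\lambda)+\lambda\|f_\lambda\|\big).$$

If $f_\ell^*$ minimizes $\mathcal E$ over all measurable functions, then dropping the nonnegative term $\lambda\Omega(f_{\mathbf z})$ gives the error decomposition

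$$\begin{aligned}\mathcal E(f_{\mathbf z})-\mathcal E(f_\ell^*)\le{}&\big\{\mathcal E(f_{\mathbf z})-\mathcal E_{\mathbf z}(f_{\mathbf z})+\mathcal E_{\mathbf z}(f_\lambda)-\mathcal E(f_\lambda)\big\}+\mathcal P(\mathbf z,\lambda)\\&+\big\{\mathcal E(f_\lambda)-\mathcal E(f_\ell^*)+\lambda\|f_\lambda\|\big\}.\end{aligned}$$

The terms in braces are the sample error and the approximation error. Our concern is the middle term.

Throughout, the loss is locally Lipschitz: for each $B\geq0$ there is a constant $L(B)\ge0$ with

$$|\ell(y,a)-\ell(y,b)|\le L(B)|a-b|\qquad\text{for } y\in Y,\ |a|,|b|\le B.\tag{2.1}$$

The objective in (1.1) is then continuous and coercive, so $\alpha_{\mathbf z}$ exists.

**Definition 1.** The points $x_1,\dots,x_m$ are *$\Delta$-dense* if the closed balls of radius $\Delta$ around them cover $X$. The *modulus of continuity* of $K$ is

$$\omega_K(\Delta)=\sup_{d(t,t')\le\Delta}\|K_t-K_{t'}\|_\infty .$$

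We need just one estimate for the space $\mathcal F_K$.

**Lemma 2.** *If $\Lambda$ is a finite linear combination of point evaluations, then*

$$|\Lambda f|\le\|f\|\,\sup_{t\in X}|\Lambda K_t|\qquad\text{for all } f\in\mathcal F_K.$$

*In particular, $\|f\|_\infty\le\kappa\|f\|$.*

**Proof.** Every expansion of $f$ gives $|\Lambda f|=|\sum_j\beta_j\Lambda K_{t_j}|\le\sum_j|\beta_j|\,\sup_t|\Lambda K_t|$. Take the infimum over expansions. ■

## 3. Bounding the hypothesis error with general kernels

Inequality (3.2) below is [1, Theorem 9].

**Theorem 3.** *Let $x_1,\dots,x_m$ be $\Delta$-dense in $X$. For every $f\in\mathcal F_K$ and every $R\ge\|f\|$,*

$$\big(\mathcal E_{\mathbf z}(f_{\mathbf z})+\lambda\Omega(f_{\mathbf z})\big)-\big(\mathcal E_{\mathbf z}(f)+\lambda\|f\|\big)\le L(\kappa R)\,\|f\|\,\omega_K(\Delta).\tag{3.1}$$

*In particular, if $\ell(y,0)\le\widetilde M$ almost surely, then*

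$$\mathcal P(\mathbf z,\lambda)\le L\Big(\frac{\kappa\widetilde M}{\lambda}\Big)\frac{\widetilde M}{\lambda}\,\omega_K(\Delta).\tag{3.2}$$

**Proof.** Put $r=\|f\|$, $\langle g,h\rangle=\frac1m\sum_ig(x_i)h(x_i)$ and $\|g\|_{\mathbf z}=\langle g,g\rangle^{1/2}$. Choose $\alpha$ to minimize $\|f-f_\alpha\|_{\mathbf z}$ on the compact convex set $\{\|\alpha\|_1\le r\}$, and let $u=f-f_\alpha$.

Each function $g=\pm rK_{x_i}$ is a competitor, so $\|u-s(g-f_\alpha)\|_{\mathbf z}^2$ is smallest on $0\le s\le1$ at $s=0$. Its derivative there is nonnegative, which means $\langle u,f_\alpha\rangle\ge\langle u,g\rangle$. Together with Lemma 2 for $\Lambda=\langle u,\cdot\rangle$, this gives

$$\|u\|_{\mathbf z}^2=\langle u,f\rangle-\langle u,f_\alpha\rangle\le r\Big(\sup_{t\in X}|\langle u,K_t\rangle|-\max_i|\langle u,K_{x_i}\rangle|\Big)\le r\,\omega_K(\Delta)\,\|u\|_{\mathbf z}.\tag{3.3}$$

The last step is the Cauchy–Schwarz inequality, since every $K_t$ is uniformly within $\omega_K(\Delta)$ of some $K_{x_i}$. Hence $\frac1m\sum_i|u(x_i)|\le\|u\|_{\mathbf z}\le r\,\omega_K(\Delta)$.

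Both $f$ and $f_\alpha$ are bounded by $\kappa R$, so (1.1) and (2.1) yield

$$\mathcal E_{\mathbf z}(f_{\mathbf z})+\lambda\Omega(f_{\mathbf z})\le\mathcal E_{\mathbf z}(f_\alpha)+\lambda r\le\mathcal E_{\mathbf z}(f)+\lambda r+L(\kappa R)\,r\,\omega_K(\Delta).$$

This is (3.1). For (3.2), note that $\lambda\|f_\lambda\|\le\mathcal E(f_\lambda)+\lambda\|f_\lambda\|\le\mathcal E(0)\le\widetilde M$, and take $f=f_\lambda$ and $R=\widetilde M/\lambda$. ■

**Remark 1.** The last step applies to every $f$ with $\mathcal E(f)+\lambda\|f\|\le\mathcal E(0)$. A minimizing sequence can always be chosen among these functions. So if $f_\lambda$ does not exist, (3.2) holds with any member of such a sequence in its place.

**Remark 2.** The proof in [1] has five steps:

1. Choose an expansion of $f_\lambda$ that is optimal up to $\tau$.
2. Truncate it and estimate the tail.
3. Move each remaining center to a sample point.
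4. Combine the two errors on a ball enlarged by $\tau$.
5. Let $\tau\to0$, assuming that $L$ is continuous from the right.

The shortest variant we can assemble from earlier work sums the coefficients over the cells of a partition, as is done for measures in [6]. That removes the truncation. Since the norm is defined as an infimum, it still uses an almost optimal expansion, the reassignment of centers, the enlarged ball and the limit in $\tau$.

The proof above has none of these steps. Its comparison function satisfies $\|\alpha\|_1\le\|f\|$ by definition, so $L$ is used at a single argument and needs no regularity. In exchange, $f-f_\alpha$ is controlled only on the sample, which is all the theorem requires.

The following example shows that the constant cannot be improved.

**Example 1.** Let $0<\varepsilon<1$, $X=[0,1]$, $K(t,x)=1-\varepsilon t$, $\ell(y,a)=|y-a|$ and $\lambda=1-\varepsilon$. Let $\rho$ be the point mass at $(1,1)$. We may take $\kappa=L=\widetilde M=\Delta=1$, and then $\omega_K(\Delta)=\varepsilon$.

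The space $\mathcal F_K$ consists of the constants, with $\|c\|=|c|$. Thus $f_\lambda=1$, and its penalized empirical risk is $\lambda$. The objective in (1.1) is $|1-\lambda\sum_i\alpha_i|+\lambda\|\alpha\|_1$, whose minimum is $1$. Therefore $\mathcal P(\mathbf z,\lambda)=\varepsilon$. Equality holds in (3.1), and the two sides of (3.2) have ratio $1-\varepsilon$.

## 4. Sharper bound for smooth kernels

The density of the sample entered only in the last step of (3.3). For smooth kernels this step improves, because a smooth function is flat at an interior maximum. We take this observation from the study of grid discretizations of convex problems; see [8].

**Proposition 4.** *Let $X$ be a compact connected Riemannian manifold without boundary, with its geodesic distance. Suppose that each $K(\cdot,x)$ is $C^2$ and that*

$$\Big|\frac{d^2}{ds^2}K(\gamma(s),x)\Big|\le A$$

*for every $x\in X$ and every unit speed geodesic $\gamma$. Then Theorem 3 holds with $A\Delta^2/2$ in place of $\omega_K(\Delta)$.*

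**Proof.** With $u$ as in the proof of Theorem 3, let $\varphi(t)=\langle u,K_t\rangle$ and let $t^*$ maximize $|\varphi|$. Then $t^*$ is a maximum or a minimum of $\varphi$, so it is a critical point. Join $t^*$ to some $x_i$ by a unit speed geodesic $\gamma$ of length at most $\Delta$. Since $|(\varphi\circ\gamma)''|\le A\|u\|_{\mathbf z}$, Taylor's formula gives

$$|\varphi(t^*)|-|\varphi(x_i)|\le\tfrac12A\Delta^2\|u\|_{\mathbf z}.$$

Use this for the last step of (3.3). The rest of the proof is unchanged. ■

## 5. Conclusions and discussions

The hypothesis error bound of Wu and Zhou follows from the single estimate (3.3) for the residual of a constrained least squares fit. The argument keeps the original constant, covers every locally Lipschitz loss, and does not need right continuity of $L$.

The function $f$ enters only through Lemma 2. Hence (3.1) also holds for $f=\int_XK_t\,d\mu(t)$, where $\mu$ is a finite signed Borel measure, with the total variation of $\mu$ in place of $\|f\|$. Learning rates require in addition bounds on the sample error and the approximation error, for which we refer to [2–5].
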